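# Mimicking an Arbitrary Oracle: A Dimension-Free Inequality via Block Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $K$ arbitrary estimators of a normal mean, all computed from the same data, and an oracle that knows which of them has the smallest quadratic risk. The noise variance $\sigma^2$ is known, and the estimators need only be measurable. We construct a procedure that mimics this oracle with leading constant one and remainder of order $\sigma^2\sqrt D\log(KD)$. Here $\sigma^2(D-1)$ is the ideal block projection risk at the true mean, for blocks of at least logarithmic length.

We also determine the optimal remainder over every convex or star-shaped parameter set. If the set has minimax risk $R^*$, the remainder is $\min\{R^*,\sigma\sqrt{R^*}\log K\}$ up to universal constants. In equispaced regression over a Besov body of smoothness $\alpha>(1/p-1/2)_+$, this is $n^{-(1+4\alpha)/(2+4\alpha)}\log K$ as long as $\log K\le n^{1/(2+4\alpha)}$. One procedure, driven by the blockwise James-Stein estimator, attains this rate adaptively for $p\ge2$, and within a logarithmic factor for $1\le p<2$.

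**Keywords:** Oracle Inequality; Aggregation; Block Thresholding; James-Stein Estimator; Adaptivity; Besov Body.

**AMS Subject Classification:** Primary 62G08, Secondary 62C20.

## 1 Introduction

Oracle inequalities are a principal route to adaptive function estimation. One fixes a family of estimators, lets an oracle pick the best member for the unknown function, and looks for a procedure that does almost as well. Donoho and Johnstone (1994) did this for diagonal projections. Cai (1998) did it for block projections. His blockwise James-Stein estimator, *BlockJS*, attains the minimax rate adaptively over a range of Besov classes.

The estimators that one actually has to choose among are seldom projections. They include hard thresholding in several bases, regression trees and trained networks. These are often discontinuous, and some are available only as programs. It is natural to ask whether an oracle can still be mimicked when nothing is assumed about the family. For function estimation the remainder must be negligible compared with the nonparametric risk, which is itself a vanishing fraction of the risk of the raw data.

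For $K$ fixed vectors the optimal remainder is of order $\sigma^2\log K$ (Tsybakov (2003)). Leung and Barron (2006), building on George (1986), obtained the same order for projections computed from the data. Dalalyan and Salmon (2012), Bellec (2018) and Peng (2026) treat affine estimators. Bellec and Zhang (2021) give oracle inequalities for Lipschitz estimators tuned by Stein's unbiased risk estimate. All of these results use regularity of the candidates.

The standard alternative is to split the observation by adding noise, as in Nemirovski (2000) or the coupled bootstrap of Oliveira, Lei and Tibshirani (2021). This applies to any estimator, but the benchmark becomes its risk at a higher noise level. For an irregular estimator that risk can be far above the actual one.

This paper solves the problem for arbitrary estimators, with their actual risks as the benchmark. There are three main results.

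- Any $K$ estimators can be mimicked with leading constant one. Apart from a logarithm, the remainder at each mean vector is the geometric mean of $\sigma^2$ and the ideal block projection risk plus $\sigma^2$ (Theorem 2). Thus the block projection oracle controls the cost of every other finite oracle.
- Over every star-shaped set with minimax risk $R^*$, the best possible remainder is of order $\min\{R^*,\sigma\sqrt{R^*}\log K\}$ (Theorem 4). Neither the dimension nor any other feature of the set enters.
- Over Besov bodies with $p\ge2$, one procedure attains the order $\sigma\sqrt{R^*}\log K$ without knowledge of the smoothness (Theorem 3).

The procedure runs exponential weights backwards along an artificial Markov chain started at the data. The chain injects noise, while a pilot estimator such as *BlockJS* removes it. The law of the chain then changes at a speed set by the risk of the pilot rather than by the dimension.

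Section 2 fixes notation. Section 3 gives the procedure and the oracle inequalities, and Section 4 applies them to function estimation. Section 5 treats optimality and local adaptation. Section 6 examines the two inputs of the procedure, and Section 7 discusses limitations. All proofs are in Section 8.

## 2 Wavelets and Block Thresholding

We observe
$$y=\theta+\sigma z,\qquad z\sim N(0,I_n),\tag{1}$$
with $\sigma$ known, and use the total risk $R(T,\theta)=E\|T(y)-\theta\|^2$. Estimators may be randomized. Averaging over the randomization never increases the risk.

Model (1) includes regression on $n=2^J$ equispaced points $t_i$ with independent $N(0,\epsilon^2)$ errors. Apply an orthogonal discrete wavelet transform to the data divided by $\sqrt n$. Then $\sigma=\epsilon/\sqrt n$, and $R$ is the average of the mean squared errors at the $t_i$. We order the coefficients so that $\theta_1$ is the coarse coefficient and level $j$ is $\theta_{[j]}=(\theta_i:2^j<i\le2^{j+1})$, for $0\le j<J$. The Besov body is
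$$\Theta^\alpha_{p,q}(M)=\Big\{\theta:\ |\theta_1|+\Big(\sum_j\big(2^{j(\alpha+1/2-1/p)}\|\theta_{[j]}\|_p\big)^q\Big)^{1/q}\le M\Big\}.$$
We always assume
$$1\le p,q\le\infty,\qquad \alpha>(1/p-1/2)_+,\qquad 0<M<\infty.\tag{2}$$
The minimax risk over this body is of order $n^{-2\alpha/(1+2\alpha)}$; see Donoho and Johnstone (1998) and Zhang (2005, equation (3.10)). Truncation at level $J$ does not affect the order, since the lower bound comes from a single level with $2^j\asymp n^{1/(1+2\alpha)}$.

Divide the coordinates into consecutive blocks $B$ of length $L$, where $L$ divides $n$ and $L\ge\log n$. Cai's *BlockJS* rule is
$$\delta^{JS}_B(y)=\Big(1-\frac{\lambda_*L\sigma^2}{\|y_B\|^2}\Big)_+y_B,$$
where $\lambda_*=4.50524\ldots$ solves $\lambda-\log\lambda=3$. It was designed to mimic the block projection oracle, whose risk is $\sum_B(\|\theta_B\|^2\wedge L\sigma^2)$. We write
$$D(\theta)=1+\sum_B\big(\sigma^{-2}\|\theta_B\|^2\wedge L\big).\tag{3}$$
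This is the effective number of parameters in $\theta$.

## 3 Oracle Inequality

Let $T_1,\dots,T_K:\mathbb R^n\to\mathbb R^n$ be measurable, with $K\ge2$. We call them *candidates*. The ideal risk is $\min_kR(T_k,\theta)$.

### 3.1 The Procedure

The procedure has two inputs besides the candidates. The first is a *pilot*. This is an estimator $\delta$ such that, for some $A\ge1$, the map $u\mapsto\delta(u)-u$ is $A$-Lipschitz and bounded in norm by $A\sigma\sqrt n$. The second is a measurable *restart rate* $r:\mathbb R^n\to[1,n]$.

Rescale so that $\sigma=1$, and put $\tau=(2An)^{-3}$ and $N=\lceil1/\tau\rceil$.

1. Let $b_k(u)$ be the projection of $T_k(u)-u$ on the centered ball of radius $2\sqrt n$.

2. Draw independent $N(0,I_n)$ vectors $\xi_1,\xi_2,\dots$. Starting from $Y_0=y$, define
$$U_j=Y_{j-1}+\sqrt\tau\,\xi_j,\qquad Y_j=U_j+\frac\tau2\big(\delta(U_j)-U_j\big).\tag{4}$$

3. For a probability vector $w=(w_1,\dots,w_K)$, define the update $\Psi_j(w)$ by
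$$\tilde w_k\propto w_k\exp\Big\{-\sqrt\tau\langle b_k(U_j),\xi_j\rangle-\frac\tau2\|b_k(U_j)\|^2\Big\},\qquad\sum_k\tilde w_k=1,$$
$$\Psi_j(w)_k=\big(1-\tau r(U_j)\big)\tilde w_k+\tau r(U_j)/K.$$

4. Let $w^{(0)}$ be uniform and let $w^{(m)}=\Psi_2\circ\cdots\circ\Psi_{m+1}(w^{(0)})$. Draw $m$ uniformly from $\{0,\dots,N-1\}$ and return
$$\hat\theta=y+\sum_kw^{(m)}_kb_k(U_1).\tag{5}$$

Each candidate is evaluated at most $N$ times, and nothing else about it is used. The update is exponential weighting (Vovk (1990)) followed by the fixed share step of Herbster and Warmuth (1998). The chain (4) resembles the Langevin samplers driven by a denoiser in Laumont et al. (2022), although its purpose here is different.

The quality of the pilot is measured by
$$s^2(\theta)=1+\sigma^{-2}R(\delta,\theta)+E\|\nabla\delta(y)\|_F^2,\tag{6}$$
where $\nabla\delta$ is the Jacobian matrix and $\|\cdot\|_F$ is the Frobenius norm. Write $\log_+x=\max(\log x,0)$.

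**Theorem 1** *There is a universal constant $C$ such that, for all candidates, pilots and restart rates, and all $\theta\in\mathbb R^n$, the estimator (5) satisfies*
$$R(\hat\theta,\theta)\le\min_kR(T_k,\theta)+C\sigma^2\Big\{s\log K+s\Big(E\log_+^2\frac s{r(y)}\Big)^{1/2}+Er(y)\Big\},\qquad s=s(\theta).\tag{7}$$

The constant $A$ affects the number of steps but does not appear in the bound.

### 3.2 The Block Projection Oracle as a Remainder

For the *BlockJS* pilot, $s^2(\theta)$ is at most a multiple of $D(\theta)$. This gives the following inequality.

**Theorem 2** *Take $\delta=\delta^{JS}$, $A=3$ and $r\equiv1$. Then, for all candidates and all $\theta\in\mathbb R^n$,*
$$R(\hat\theta,\theta)\le\min_kR(T_k,\theta)+C\sigma^2\sqrt{D(\theta)}\,\log\big(KD(\theta)\big),\tag{8}$$
*where $C$ is universal.*

The candidates need have no connection with the blocks or with the basis. The remainder is negligible compared with the block projection risk whenever $D\to\infty$ and $\log K=o(\sqrt D)$.

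## 4 Function Estimation via the Oracle Inequality

We return to the regression model of Section 2, and let $L$ be the least power of two with $L\ge\log n$. Theorem 2 leaves a factor $\log n$ in the remainder. Over Besov bodies this factor can be removed by estimating $\sqrt{D(\theta)}$ and using the estimate as the restart rate.

Every level with $2^j\ge L$ is a union of blocks. For these levels define
$$G_j=\sum_{B\subset[j]}L\Big\{1-\Big(1+\frac2L\Big)^{L/2}\exp\Big(-\frac{\|y_B\|^2}{L\sigma^2}\Big)\Big\},$$
and set
$$r^2(y)=1+\sum_{j:\,2^j\ge L}\big(G_j-4L2^{j/2}\big)_+.\tag{9}$$
The statistic $G_j$ is a blockwise analogue of the sparsity statistic of Zhang (2005). Since $G_j\le2^j$, we have $1\le r\le\sqrt n$.

Denote by $\hat\theta^*$ the estimator (5) with pilot $\delta^{JS}$, $A=3$ and rate (9). The function estimate is $\sqrt n$ times its inverse wavelet transform. It does not depend on $\alpha,p,q$ or $M$.

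**Theorem 3** *Under (2) there is a constant $C=C(\alpha,p,M,\epsilon)$ such that, for all $n=2^J\ge2$ and all candidates,*
$$\sup_{\theta\in\Theta^\alpha_{p,q}(M)}\Big\{R(\hat\theta^*,\theta)-\min_kR(T_k,\theta)\Big\}\le C\,n^{-\frac{1+4\alpha}{2+4\alpha}}\,(\log n)^{\frac{(2/p-1)_+}{2+4\alpha}}\,\log K.\tag{10}$$

If $K$ grows at most polynomially, the right side is smaller than the minimax risk by a power of $n$. In that case, if one of the candidates attains the exact asymptotic minimax constant over such a body, then so does $\hat\theta^*$.

## 5 Optimality of the Procedure

### 5.1 Global Properties

For $\Theta\subset\mathbb R^n$ let $R^*=\inf_T\sup_{\theta\in\Theta}R(T,\theta)$. The best remainder that can be guaranteed over $\Theta$ with leading constant $H\ge1$ is
$$\rho_H(\Theta,K)=\sup_{T_1,\dots,T_K}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta}\Big\{R(\hat\theta,\theta)-H\min_kR(T_k,\theta)\Big\}.$$
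Here the candidates have finite risk, and $\hat\theta$ may depend on them and on $\Theta$. A set is *star-shaped* if it contains a point that is joined to each of its other points by a segment within the set.

**Theorem 4** *There are universal constants $c,C>0$ such that the following holds for every $n$, every star-shaped $\Theta\subset\mathbb R^n$ and every $K\ge2$.*

*(i) With leading constant one,*
$$c\min\big\{R^*,\ \sigma\sqrt{R^*}\log K\big\}\ \le\ \rho_1(\Theta,K)\ \le\ C\min\big\{R^*,\ \sigma\sqrt{R^*}\log K\big\}.\tag{11}$$

*(ii) If $H\ge1$ and $\log K\ge CH(1+\sqrt{R^*}/\sigma)$, then $\rho_H(\Theta,K)\ge R^*/12$.*

The theorem covers all convex sets. It also covers sparse vectors, $\ell_p$ balls with $p<1$ and matrices of bounded rank. For each of them the optimal remainder can be read off from the minimax risk.

Part (ii) shows that the classical remainder $\sigma^2\log K$ cannot be recovered by enlarging the leading constant. For fixed $H$ and $\log K$ a suitable multiple of $\sqrt{R^*}/\sigma$, it is too small by a factor of order $\sqrt{R^*}/\sigma$.

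Inserting the Besov minimax rate in (11) gives the next result.

**Corollary 1** *Under (2), with constants independent of $n$ and $K$,*
$$\rho_1\big(\Theta^\alpha_{p,q}(M),K\big)\asymp\min\Big\{n^{-\frac{2\alpha}{1+2\alpha}},\ n^{-\frac{1+4\alpha}{2+4\alpha}}\log K\Big\}.$$

Hence a remainder of smaller order than the minimax risk can be guaranteed if and only if $\log K=o(n^{1/(2+4\alpha)})$. Throughout the range $\log K\le n^{1/(2+4\alpha)}$, the estimator $\hat\theta^*$ attains the optimal order adaptively for $p\ge2$. For $p<2$ it does so within the logarithmic factor in (10).

### 5.2 Local Adaptation

The best candidate may differ from one part of the signal to another. Partition the coordinates into fixed groups $I_1,\dots,I_g$, each a union of blocks. For example, one may cut the design into intervals and transform each interval separately. Let $D_l$ be the quantity (3) computed from the blocks in $I_l$.

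**Corollary 2** *For any candidates there is an estimator such that, for every $\theta$ and every $l$,*
$$E\|\hat\theta_{I_l}-\theta_{I_l}\|^2\le\min_kE\|T_k(y)_{I_l}-\theta_{I_l}\|^2+C\sigma^2\sqrt{D_l}\,\log(KD_l),$$
*where $C$ is universal.*

The candidates may use all of the data. By the Cauchy-Schwarz inequality, the remainders add up to at most $C\sigma^2\sqrt{g(g+D)}\log(KD)$, where $D=D(\theta)$. This is $o(\sigma^2D)$ when $D/g$ is of larger order than $\log^2(KD)$.

## 6 Choices of Pilot and Restart Rate

With the trivial pilot $\delta(y)=y$, the chain only adds noise and $s^2=2n+1$. In regression the bound (7) is then at best of order $n^{-1/2}\log K$. This exceeds the minimax rate as soon as $\alpha>1/2$, so the drift in (4) is essential.

The regularity required of the pilot is not a real restriction. Any estimator for half the sample size yields a pilot.

**Proposition 1** *Let $\delta^0$ be any measurable estimator, and let $R_2(\delta^0,\theta)$ be its risk at noise variance $2\sigma^2$. There is a pilot with $s^2(\theta)\le9+\sigma^{-2}R_2(\delta^0,\theta)$ for all $\theta$.*

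The best restart rate in (7) is of order $s(\theta)$, which is unknown. This is the source of the factor $\log D$ in Theorem 2. In an inequality that holds at every $\theta$, the factor cannot be avoided. The reason is a constrained risk phenomenon of the kind studied by Brown and Low (1996).

**Proposition 2** *Let $\sigma=1$ and $\gamma=\sqrt{2\log n}$. Take $T_1=0$ and $T_2(y)_i=\gamma\,1\{y_i>\gamma\}$. There is a universal $c>0$ such that, for all large $n$, every estimator with $R(\hat\theta,0)\le\sqrt\gamma$ satisfies*
$$R(\hat\theta,\theta)\ge R(T_2,\theta)+c\gamma\log\gamma$$
*at some $\theta$ with $D(\theta)\le1+\gamma^2$.*

Since $D(0)=1$ and $R(T_1,0)=0$, the remainder in (8) cannot be replaced by a function of $D$ that is $o(\sqrt D\log D)$, even for $K=2$.

## 7 Discussion

In Cai (1998), block thresholding supplies the final estimator. Here it supplies a way to perturb the data while hardly changing their distribution, and the perturbations are used to assess other estimators.

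The results have several limitations. The noise must be Gaussian with known variance. With the *BlockJS* pilot the procedure makes $O(n^3)$ calls to each candidate; this count has not been optimized, and we make no claim about numerical performance. The lower bound concerns the worst candidates, which are decoders of random codes, and smaller remainders are available for affine candidates. Finally, we have not determined whether the logarithmic factor in (10) for $p<2$ can be removed adaptively.

## 8 Proofs

We take $\sigma=1$ throughout. Constants are universal except in the proof of Theorem 3. We begin with the cost of the truncation in step 1 of the procedure.

**Lemma 1** *Let $b(u)$ be the projection of $T(u)-u$ on the centered ball of radius $2\sqrt n$. Then $E\|y+b(y)-\theta\|^2\le R(T,\theta)+4$.*

**Proof.** The point $y+b(y)$ is the projection of $T(y)$ on a ball around $y$. If $\|z\|^2\le4n$, this ball contains $\theta$ and the projection does not increase the loss. Otherwise the loss is at most $4\|z\|^2\le16(\|z\|^2-n)^2/(9n)$. The last expression has mean $32/9$. ∎

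**Proof of Theorem 1.** Fix $\theta$ and $k$. Put $t=1+\tau$, $Z=U_1-\theta$ and $v(u)=\delta(u)-u$. The conditions on the pilot give $s\le CA\sqrt n$.

We have $Z\sim N(0,tI_n)$. The chi-square divergence of this law from $N(0,I_n)$ is $(1-\tau^2)^{-n/2}-1\le Cn\tau^2$. Hence, for any function $g$,
$$|Eg(U_1)-Eg(y)|\le C\tau\sqrt n\,\big(Eg^2(y)\big)^{1/2}.\tag{12}$$

*Step 1: the risk.* Let $\mathcal F$ be the $\sigma$-field generated by $U_1,\xi_2,\xi_3,\dots$. For each fixed $m$, the vector $w^{(m)}$ is $\mathcal F$-measurable. By Gaussian conditioning,
$$\sqrt\tau\,\xi_1\mid\mathcal F\ \sim\ N\big(\tau Z/t,\ (\tau/t)I_n\big).\tag{13}$$
In particular $E(y-\theta\mid\mathcal F)=Z/t$. So for every bounded $\mathcal F$-measurable vector $b$,
$$E\|y+b-\theta\|^2=n+Eq(b),\qquad q(b)=\|b\|^2+2\langle b,Z\rangle/t.$$
Write $b_l=b_l(U_1)$ and $\bar b_m=\sum_lw^{(m)}_lb_l$.

Replacing $1/t$ by $1$ changes $Eq(b_k)$ by at most $C\tau n$. Apply (12) to $g(u)=\|b_k(u)\|^2+2\langle b_k(u),u-\theta\rangle$, for which $Eg^2(y)\le Cn^2$. Together with Lemma 1 this gives $n+Eq(b_k)\le R(T_k,\theta)+C$. Therefore
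$$R(\hat\theta,\theta)\le R(T_k,\theta)+C+\frac1N\sum_{m=0}^{N-1}E\{q(\bar b_m)-q(b_k)\}.\tag{14}$$

*Step 2: one more update.* Fix $m$, and write $w=w^{(m)}$, $\bar b=\bar b_m$ and $d_l=b_l-\bar b$. We apply the update $\Psi_1$ to $w$, although the procedure itself does not use it. Let $\tilde w$ be the intermediate vector, and let $w'=\Psi_1(w)$.

Put $\ell(b)=-\sqrt\tau\langle b,\xi_1\rangle-\tau\|b\|^2/2$. By (13), $E(\ell(b)\mid\mathcal F)=-\tau q(b)/2$ for $\mathcal F$-measurable $b$. Also by (13),
$$E\big(e^{\ell(b_l)-\ell(\bar b)}\mid\mathcal F\big)=\exp\Big\{-\tau\langle d_l,Z/t+\bar b\rangle+\frac12\Big(\frac\tau t-\tau\Big)\|d_l\|^2\Big\}\le\exp\big\{-\tau\langle d_l,Z/t+\bar b\rangle\big\}.$$
As a function of $l$, the last exponent has mean zero under $w$. Its range is at most $4\tau\sqrt n(\|Z\|+2\sqrt n)$. The conditional Jensen inequality and Hoeffding's lemma give
$$E\log\sum_lw_le^{\ell(b_l)-\ell(\bar b)}\le C\tau^2n^2.$$
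Since $\log(w_k/\tilde w_k)=\ell(\bar b)-\ell(b_k)+\log\sum_lw_le^{\ell(b_l)-\ell(\bar b)}$, it follows that
$$\frac\tau2E\{q(\bar b)-q(b_k)\}\le E\log\frac{\tilde w_k}{w_k}+C\tau^2n^2.$$
With $a=\tau r(U_1)\le1/2$, the fixed share step gives
$$\log\frac{\tilde w_k}{w'_k}=\log\Big(1-\frac a{Kw'_k}\Big)-\log(1-a)\le2a-\frac a{Kw'_k}.$$

Define $h_m=-\log w_k^{(m)}$. For $m\ge1$, define $h'_m=-\log\big(\Psi_1\circ\cdots\circ\Psi_m(w^{(0)})\big)_k$. Then $-\log w'_k=h'_{m+1}$, and the last two displays yield
$$\frac\tau2E\{q(\bar b_m)-q(b_k)\}\le Eh_m-E\Big\{h'_{m+1}+\frac{\tau r(U_1)}Ke^{h'_{m+1}}\Big\}+2\tau Er(U_1)+C\tau^2n^2.\tag{15}$$
All the $h_m$ and $h'_m$ lie in $[0,\log(K/\tau)]$.

*Step 3: the chain is nearly stationary.* The map $u\mapsto u+\tau v(u)/2$ is a bi-Lipschitz bijection of $\mathbb R^n$, because $\tau A/2<1$. Let $\varphi_t$ be the $N(0,tI_n)$ density, and set
$$\kappa=\frac{\varphi_1(Y_1-\theta)\,\det\big(I_n+\tau\nabla v(U_1)/2\big)}{\varphi_t(U_1-\theta)}.$$
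The change of variables formula shows that, for every nonnegative measurable $g$,
$$Eg(Y_0,\xi_1,\xi_2,\dots)=E\{\kappa\,g(Y_1,\xi_2,\xi_3,\dots)\}.\tag{16}$$

With $v$ and $\nabla v$ evaluated at $U_1$,
$$\begin{aligned}\log\kappa&=\frac n2\log t+\frac{\|Z\|^2}{2t}-\frac12\Big\|Z+\frac\tau2v\Big\|^2+\log\det\Big(I_n+\frac\tau2\nabla v\Big)\\&=-\frac\tau2\big\{\|Z\|^2+\langle v,Z\rangle-n-\operatorname{div}v\big\}+O\big(\tau^2(A^2n+\|Z\|^2)\big).\end{aligned}$$
The expression in braces equals $S(U_1)$, where
$$S(u)=\langle\delta(u)-\theta,\,u-\theta\rangle-\operatorname{div}\delta(u).$$

We use the second order Stein formula, which goes back to Stein (1981). In the form of Bellec and Zhang (2021, Theorem 2.1), it states that for Lipschitz $f:\mathbb R^n\to\mathbb R^n$,
$$E\big(\langle z,f(z)\rangle-\operatorname{div}f(z)\big)^2=E\|f(z)\|^2+E\operatorname{tr}\big\{(\nabla f(z))^2\big\}.$$
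Taking $f(z)=\delta(\theta+z)-\theta$ gives $ES^2(y)\le s^2$. Moreover $|S(u)|\le CA(n+\|u-\theta\|^2)$. So (12), applied to $S^2$, gives
$$ES^2(U_1)\le s^2+C\tau A^2n^{5/2}\le Cs^2.$$
Put $\zeta=\tau^{-1}\log_+(1/\kappa)$. Since $\tau A^2n\le1$, we conclude that
$$(1-\kappa)_+\le\tau\zeta,\qquad E\zeta^2\le Cs^2.\tag{17}$$

*Step 4: summation.* The pair $(h'_m,r(U_1))$ is a function of $(Y_0,\xi_1,\dots)$. The pair $(h_m,r(U_2))$ is the same function of $(Y_1,\xi_2,\dots)$. By (16), and since $h_0=\log K$ and $h_N\ge0$,
$$\sum_{m=0}^{N-1}E\Big\{h_m-h'_{m+1}-\frac{\tau r(U_1)}Ke^{h'_{m+1}}\Big\}\le\log K+\sum_{m=1}^NE\Big\{(1-\kappa)h_m-\frac{\kappa\tau r(U_2)}Ke^{h_m}\Big\}.$$
The last expression in braces is negative when $\kappa\ge1$. When $\kappa<1$, maximizing over $h_m$ bounds it by
$$(1-\kappa)\log\frac{(1-\kappa)K}{\kappa\tau r(U_2)}\le\tau\zeta\Big\{\log K+\tau\zeta+\log_+\frac\zeta{r(U_2)}\Big\}.$$

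Now average (15) over $m$ and divide by $\tau/2$. Use $N\tau\ge1$, the inequality $\log_+(\zeta/r)\le\zeta/s+\log_+(s/r)$, the bounds (17), and the Cauchy-Schwarz inequality. Since $\tau n^2\le1$ and $\tau s^2\le C$, inequality (14) becomes
$$R(\hat\theta,\theta)\le R(T_k,\theta)+C\Big\{s\log K+s\Big(E\log_+^2\frac s{r(U_2)}\Big)^{1/2}+Er(U_1)\Big\}.$$

It remains to replace $U_1$ and $U_2$ by $y$. By (16) and (17), the laws of $Y_1$ and $Y_0$ are within $C\tau s$ in total variation. The same then holds for $U_2$ and $U_1$. Together with (12), this shows that the laws of $U_1$ and $U_2$ are within $C\tau A\sqrt n$ of the law of $y$. We have $r\le n$ and $\log_+^2(s/r)\le s^2\le CA^2n$. So each expectation changes by at most $C\tau A^3n^{3/2}\le C$. This proves (7). ∎

**Proof of Theorem 2.** Write $\lambda=\lambda_*$. On a block $B$, put $Q=\|y_B\|^2$ and $x=\|\theta_B\|^2$. The map
$$\delta_B^{JS}(y)-y_B=-y_B\min(1,\lambda L/Q)$$
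is $1$-Lipschitz and has squared norm at most $\lambda L$. So $\delta^{JS}$ is a pilot with $A=3$.

The Jacobian of $\delta_B^{JS}$ vanishes when $Q<\lambda L$, and its operator norm is at most $2$. Let $V_B$ be the contribution of the block to $s^2-1$. Then $V_B\le CL$ always. Also, since $\|\delta_B^{JS}\|^2\le Q\,1\{Q>\lambda L\}$,
$$V_B\le2x+C\,E\big[Q\,1\{Q>\lambda L\}\big].$$

Let $u=(1-1/\lambda)/2$. The function $Qe^{-uQ}$ is decreasing for $Q\ge\lambda L$, because $u\lambda>1$. Using $\lambda-\log\lambda=3$, we get
$$E\big[Q\,1\{Q>\lambda L\}\big]\le\lambda Le^{-u\lambda L}Ee^{uQ}=\lambda L\,e^{-L+(\lambda-1)x/2}\le\lambda Le^{-L+2x}.$$
For $x\le L/4$, convexity gives $e^{2x}\le1+(4x/L)e^{L/2}$. The last display is then at most $\lambda(Le^{-L}+4x)$. Thus for every $x$,
$$V_B\le C\big(x\wedge L+Le^{-L}\big).$$
Summing over blocks and using $ne^{-L}\le1$, we obtain
$$s^2(\theta)\le CD(\theta).\tag{18}$$
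Theorem 1 with $r\equiv1$ now gives (8). ∎

**Proof of Theorem 3.** Sums over $j$ run over the levels with $2^j\ge L$. Put $x_B=\|\theta_B\|^2$ and
$$D_j=\sum_{B\subset[j]}(x_B\wedge L),\qquad\Delta=L+\sum_j\min\big(D_j,\,32L2^{j/2}\big).$$
The Laplace transform of the noncentral chi-square distribution gives
$$EG_j=\sum_{B\subset[j]}L\big(1-e^{-x_B/(L+2)}\big)\in[D_j/4,\ D_j].$$

The statistic $G_j$ is a sum of $2^j/L$ independent terms, each with range at most $eL$. By Hoeffding's inequality, outside an event of probability $2n^{-3}$ we have $|G_j-EG_j|\le4L2^{j/2}$ for all $j$. When these inequalities hold,
$$r^2(y)\le D\le4r^2(y)+\Delta.$$
It follows that $Er(y)\le C\sqrt D$.

Consider the middle term of (7). By (18), and since $D\le n+1$, we always have $\log_+(s/r)\le C\log n$. If $D\le2\Delta$, the middle term is therefore at most $C\sqrt\Delta\log n$. If $D>2\Delta$, then $r^2\ge D/8$ outside the exceptional event, and the middle term is at most $C\sqrt D$. Hence
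$$R(\hat\theta^*,\theta)-\min_kR(T_k,\theta)\le C\big(\sqrt D\log K+\sqrt\Delta\log n\big).\tag{19}$$

After rescaling to $\sigma=1$, the Besov radius is $M\sqrt n/\epsilon$. Put
$$p'=p\wedge2,\qquad\beta=p'(\alpha+1/2)-1>0,\qquad\Gamma=L^{1-p'/2}n^{p'/2}.$$
The Besov condition, with Hölder's inequality when $p>2$, gives $\|\theta_{[j]}\|_{p'}^{p'}\le Cn^{p'/2}2^{-j\beta}$. Also
$$x_B\wedge L\le L^{1-p'/2}x_B^{p'/2}\le L^{1-p'/2}\|\theta_B\|_{p'}^{p'}.$$
So $D_j\le\min(2^j,C\Gamma2^{-j\beta})$. Summing the geometric series yields
$$D\le C\Gamma^{1/(1+\beta)}=Cn^{\frac1{1+2\alpha}}L^{\frac{2/p'-1}{1+2\alpha}},\qquad\Delta\le CL\,\Gamma^{1/(1+2\beta)}.$$
The bound on $\Delta$ is smaller than the bound on $D$ by a power of $n$. Inserting both in (19) and multiplying by $\epsilon^2/n$ proves (10). ∎

**Proof of Proposition 1.** Project $\delta^0(u)-u$ on the centered ball of radius $2\sqrt{2n}$. By Lemma 1 and scaling, this increases $R_2$ by at most $8$. Call the resulting estimator $\delta^1$, and let $\delta(u)=E\delta^1(u+\xi)$ with $\xi\sim N(0,I_n)$.

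The map $\delta(u)-u$ is the Gaussian smoothing of a function bounded by $2\sqrt{2n}$. So $\delta$ is a pilot with $A=3\sqrt n$. Its Jacobian is
$$\nabla\delta(u)=E\{(\delta^1(u+\xi)-\theta)\,\xi^{\mathsf T}\}.$$
The constant $1$ and the coordinates of $\xi$ are orthonormal random variables. Bessel's inequality therefore gives
$$\|\delta(u)-\theta\|^2+\|\nabla\delta(u)\|_F^2\le E\|\delta^1(u+\xi)-\theta\|^2.$$
Set $u=y$ and take expectations. ∎

**Proof of Theorem 4.** We may assume that $\Theta$ is star-shaped about $0$. We may also assume $R^*>0$, since otherwise $\Theta$ is a single point and the claims are trivial.

For $t\ge1$ we have $\Theta/\sqrt t\subset\Theta$. By scaling,
$$\text{the minimax risk over }\Theta\text{ at noise variance }t\text{ is at most }tR^*.\tag{20}$$

*Upper bound.* Ignoring the candidates gives $\rho_1\le R^*$. This suffices when $R^*\le1$. Otherwise, (20) and Proposition 1 provide a pilot with $s^2\le CR^*$ on $\Theta$. Since $R^*\le n$, we may take $r\equiv\sqrt{R^*}$. Theorem 1 then gives $\rho_1\le C\sqrt{R^*}\log K$.

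*Lower bound.* We draw a random code from a nearly least favorable prior. A small code can be decoded, whereas a large one is about as hard as the prior itself. The transition occurs when the logarithm of the size of the code changes by $O(1+\sqrt{R^*})$.

The argument borrows from information theory. See Han and Verdú (1993) for large codes, Polyanskiy, Poor and Verdú (2010) for the role of the variance of the information density, and Li and Anantharam (2021) for Poisson codebooks.

*Step 1: the prior.* For a finite measure $\mu$, write $\mathcal B(\mu)=\inf_T\int R(T,\theta)\,d\mu$. There is a finitely supported prior $\nu$ on $\Theta$ with
$$R^*/2\le\mathcal B(\nu)\le R^*.$$
This follows from the minimax theorem on finite sets, because $R^*$ is the supremum of the minimax risks of the finite subsets of $\Theta$. To see the latter, consider the estimators whose risk is at most a given number on a finite set containing $0$. They form a closed, bounded and convex subset of $L_2(N(0,I_n))$, which is weakly compact. The finite intersection property therefore applies.

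Let $\theta\sim\nu$ and $y=\theta+z$. Let $\bar\theta(y)$ be the posterior mean, and let $\theta'$ be a second, conditionally independent draw from the posterior. Then $E\|\theta-\theta'\|^2=2\mathcal B(\nu)$. We claim that
$$E\|\theta-\bar\theta(y)\|^4\le E\|\theta-\theta'\|^4\le C(R^*)^2.\tag{21}$$

The first inequality is Jensen's. For the second we use the median device of Nemirovsky and Yudin (1983). Let $\eta_1,\dots,\eta_5$ be independent $N(0,5I_n)$ vectors with average $\bar\eta$. Given $\theta$, the five vectors $y+\eta_l-\bar\eta$ are independent $N(\theta,5I_n)$. By (20) they yield five independent estimates, each with risk at most $6R^*$.

Let $T$ be the estimate whose third smallest distance to the five estimates, itself included, is least. Let $e_{(3)}$ be the third smallest of the five errors. Then three of the estimates lie within $2e_{(3)}$ of $T$, and one of these lies within $e_{(3)}$ of $\theta$. So $\|T-\theta\|\le3e_{(3)}$.

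Since $P(e_{(3)}^2>x)\le10(6R^*/x)^3$, we obtain $E\|T-\theta\|^4\le C(R^*)^2$. The pairs $(T,\theta)$ and $(T,\theta')$ have the same law, so (21) follows.

*Step 2: the information density.* Let $\varphi$ be the standard normal density on $\mathbb R^n$, and let $p$ be the marginal density of $y$. Define
$$\iota(\theta,y)=\log\frac{\varphi(y-\theta)}{p(y)},\qquad\bar\iota(\theta)=E\{\iota(\theta,y)\mid\theta\},\qquad X(\theta,y)=\iota(\theta,y)-\bar\iota(\theta).$$
Write $X=X(\theta,y)$ and $X'=X(\theta',y)$. These two variables have the same law.

Since $\nabla\log p(y)=\bar\theta(y)-y$, the gradient of $z\mapsto\iota(\theta,\theta+z)$ is $\theta-\bar\theta(y)$. The Gaussian Poincaré inequality, applied conditionally on $\theta$, gives $EX^2\le\mathcal B(\nu)\le R^*$. Hence
$$P(|X|\ge a/2)\le4R^*/a^2,\qquad a>0.\tag{22}$$

*Step 3: random codes.* For $u\in\mathbb R$, let $\{\theta_i\}$ be the points, counted with multiplicity, of a Poisson process with intensity $e^{u+\bar\iota(\theta)}\nu(d\theta)$. Let $\mu_u$ give mass $e^{-u-\bar\iota(\theta_i)}$ to each point, and put
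$$F(u)=E\mathcal B(\mu_u).$$
We have $E\mu_u=\nu$. Let $\mu^1,\dots,\mu^K$ be independent copies of $\mu_u$, and let $\bar\mu$ be their average. By superposition, $\bar\mu$ has the law of $\mu_{u+\log K}$.

Given these measures, take $T_k$ to be the Bayes rule for $\mu^k$, with $T_k=0$ if $\mu^k=0$. For every $\hat\theta$,
$$\begin{aligned}\bar\mu(\Theta)\sup_\Theta\Big\{R(\hat\theta,\theta)-H\min_kR(T_k,\theta)\Big\}&\ge\frac1K\sum_k\int\big\{R(\hat\theta,\theta)-HR(T_k,\theta)\big\}d\mu^k\\&\ge\mathcal B(\bar\mu)-\frac HK\sum_k\mathcal B(\mu^k).\end{aligned}$$
The infimum of the left side over $\hat\theta$ is at most $\bar\mu(\Theta)\rho_H$. Since $E\bar\mu(\Theta)=1$, taking expectations gives
$$\rho_H(\Theta,K)\ge F(u+\log K)-HF(u)\qquad\text{for every }u.\tag{23}$$

*Step 4: the transition of $F$.* The mass of $\theta_i$ times its likelihood is $\omega_i(y)=p(y)e^{X(\theta_i,y)-u}$. Writing the posterior variance as a sum over pairs,
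$$\mathcal B(\mu_u)=\int\frac{\sum_{i\ne j}\omega_i\omega_j\|\theta_i-\theta_j\|^2}{2\sum_i\omega_i}\,dy,\tag{24}$$
with the value $0$ for an empty process.

We use the bivariate Mecke formula (Last and Penrose (2017, Theorem 4.4)). It evaluates the expected sum over ordered pairs of distinct Poisson points by integrating the two points against the intensity and adding them to the process. Applied to (24), it gives
$$F(u)=\frac12E\,\frac{\|\theta-\theta'\|^2}{e^{X-u}+e^{X'-u}+Q},\qquad Q=\sum_ie^{X(\theta_i,y)-u}.\tag{25}$$
Here the process is independent of $(\theta,\theta',y)$, and $E(Q\mid\theta,\theta',y)=1$.

Let $u\ge a>0$. Restrict (25) to the event $\{X,X'\le a/2\}$, on which the denominator is at most $2+Q$. Apply Jensen's inequality in $Q$, followed by the Cauchy-Schwarz inequality, (21) and (22). This gives
$$F(u)\ge\frac16E\big[\|\theta-\theta'\|^21\{X,X'\le a/2\}\big]\ge\frac{R^*}6-\frac{C(R^*)^{3/2}}a.\tag{26}$$

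Next let $u=-a$. For a given $y$, call $\theta_i$ *low* if $X(\theta_i,y)\le-a/2$. The pairs of low points contribute to the integrand of (24) at most
$$\frac{\sum_{i,j\text{ low}}\omega_i\omega_j\|\theta_i-\theta_j\|^2}{2\sum_{i\text{ low}}\omega_i}\le\sum_{i\text{ low}}\omega_i\|\theta_i-\bar\theta(y)\|^2.$$
The expected integral of the right side is $E[\|\theta-\bar\theta(y)\|^21\{X\le-a/2\}]$. For all remaining pairs, the denominator in (25) exceeds $e^{a/2}$. By (21) and (22) again,
$$F(-a)\le\frac{C(R^*)^{3/2}}a+e^{-a/2}R^*.\tag{27}$$

Take $a=C_1H(1+\sqrt{R^*})$ with $C_1$ a large universal constant. Then (26) and (27) give
$$F(u)-HF(-a)\ge R^*/12\qquad\text{for all }u\ge a.$$
If $\log K\ge2a$, inequality (23) at $u=-a$ proves part (ii).

For part (i), let $H=1$ and $m=\lceil2a/\log K\rceil$. Add the inequalities (23) at $u=-a+l\log K$ for $l=0,\dots,m-1$. The right sides telescope, so $m\rho_1\ge R^*/12$. Therefore
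$$\rho_1\ge c\min\Big\{R^*,\ \frac{R^*\log K}{1+\sqrt{R^*}}\Big\}.$$
For $R^*\ge1$ this is the lower bound in (11). For $R^*<1$ it is at least a constant multiple of $R^*$, which again gives that bound. ∎

**Proof of Corollary 2.** Condition on the coordinates of $y$ outside $I_l$. They are independent of $y_{I_l}$, and each $T_k(y)_{I_l}$ becomes a measurable function of $y_{I_l}$. Apply the procedure of Theorem 2 within $I_l$, which is allowed since $L\ge\log|I_l|$. Then take expectations, using the fact that the mean of a minimum is at most the minimum of the means. ∎

**Proof of Proposition 2.** Let $e_1,\dots,e_n$ be the unit vectors, and let $\Phi$ be the standard normal distribution function. We have $D(\gamma e_i)\le1+\gamma^2$. Since $n=e^{\gamma^2/2}$,
$$R(T_2,\gamma e_i)=\gamma^2/2+(n-1)\gamma^2\Phi(-\gamma)\le\gamma^2/2+\gamma.$$

For positive $p_0$ and $p_1$, the minimum over $x$ of $p_1(x-\gamma)^2+p_0x^2$ is $\gamma^2p_1/(1+p_1/p_0)$. Apply this to $x=\hat\theta_i$, with $p_1=\varphi(y-\gamma e_i)/n$ and $p_0=\sqrt\gamma\,\varphi(y)$. Then $p_1/p_0=e^{\gamma(y_i-\gamma)}/\sqrt\gamma$. Integrating over $y$ and summing over $i$ gives
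$$\frac1n\sum_iR(\hat\theta,\gamma e_i)+\sqrt\gamma\,R(\hat\theta,0)\ge\gamma^2E\frac1{1+e^{\gamma z_1}/\sqrt\gamma}=\gamma^2E\,\Phi\Big(\frac{\eta+\frac12\log\gamma}\gamma\Big),$$
where $\eta$ has the standard logistic distribution.

Since $\Phi$ is Lipschitz and $E|\eta|<\infty$, the right side is at least
$$\gamma^2\Phi\Big(\frac{\log\gamma}{2\gamma}\Big)-C\gamma\ge\frac{\gamma^2}2+c\gamma\log\gamma-C\gamma.$$
By assumption $\sqrt\gamma\,R(\hat\theta,0)\le\gamma$. So for some $i$ we have $R(\hat\theta,\gamma e_i)-R(T_2,\gamma e_i)\ge c\gamma\log\gamma-C\gamma$. This proves the claim for large $n$. ∎
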